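# First-Order Inference with Infinitely Many Unknown Objects: A Dichotomy for Local BLOG Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A reasoner that does not know which objects exist cannot ask about them by name. Its questions need quantifiers. Is there an aircraft that is never detected? Does every carrier of a gene have a child who is not a carrier? A central reason for combining probability with first-order logic is to answer such questions.

The BLOG language of Milch et al. [2007] gives them a meaning. A BLOG model describes how objects generate further objects, and it assigns a probability to every first-order sentence. Generation may be recursive and an object may have several parents, so worlds can be infinite and need not resemble trees. Milch et al. raise the question of whether inference is decidable. They give a convergent sampler for models with an acyclic symbol graph whose quantifiers range over finite sets (their Theorem 1.12).

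Quantification over infinitely many objects presents a new difficulty. A sampler never sees all the instances of a universal sentence. Truncating the world does not help: "every time step has a successor" is true, yet it fails in every truncation.

In this paper we determine exactly when inference with arbitrary first-order queries and evidence is computable, for a class of models that we call *local*. In a local model, random functions have finitely many values, and each random choice depends only on its arguments, the guaranteed objects, and the circumstances in which each argument was generated. Number distributions are computable and have finite or cofinite support. Recursion, arities and the number of parents are unrestricted.

The answer is a dichotomy. A distribution such as the Poisson, used infinitely often, produces arbitrarily large finite groups of siblings. Roughly, a model is *coupled* if it can make a random choice that concerns two objects from such groups at once.

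- If a local model is not coupled, the probability of every first-order sentence can be computed to any precision. This includes all local models whose number distributions have finite support.
- If a local model is coupled, computing these probabilities is Turing-equivalent to deciding truth in $(\mathbb N,+,\times)$.

Section 2 gives examples on both sides of this boundary. Section 3 defines local models and shows that their worlds almost surely contain every finite pattern they are able to contain. Section 4 states the dichotomy and proves its negative half. Section 5 gives the inference algorithm, which evaluates a sentence in an infinite world after inspecting a finite part of it. That section also treats some models with quantified or nonlocal dependencies.

## 2 Examples

**Example 1.** A population descends from two founders. Each individual has a sex and may carry a heritable trait. A female and a male whom she likes have a random number of children.

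```
type Individual;
guaranteed Individual Adam, Eve;
origin Individual Mother(Individual);
origin Individual Father(Individual);
random Boolean Female(Individual);
random Boolean Carrier(Individual);
random Boolean Likes(Individual, Individual);

Female(x) if x = Eve then = true
          elseif x = Adam then = false
          else ~ Bernoulli[0.5]();
Carrier(x) ~ InheritanceCPD(Carrier(Mother(x)), Carrier(Father(x)));
Likes(x, y) ~ Bernoulli[0.5]();

#Individual(Mother = m, Father = f)
    if Female(m) & !Female(f) & Likes(m, f) then ~ NumOffspringPrior();
```
*Figure 1. A model for Example 1, elaborating a number statement of Milch et al. [2007].*

If `NumOffspringPrior` has finite support, every first-order query about this model has a computable probability. If it is Poisson, inference is as hard as true arithmetic.

**Example 2.** A fixed set of aircraft move among finitely many states, forever. Time steps are objects: a guaranteed step `Start` and the statement `#Step(Pred = t) = 1` generate them all. At each step, each aircraft may produce a radar blip, and there is a Poisson number of false alarms. Each blip has an apparent position on a finite grid.

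Here inference is computable in spite of the Poisson distribution. It remains so if we add an independent random relation between blips and time steps. If we instead toss a coin for each pair of blips, inference becomes as hard as true arithmetic.

**Example 3.** We extend Example 2 with one `Pairing` object for each ordered pair of blips.

Inference is still computable. It ceases to be computable once each pairing is given an attribute chosen by a coin toss. The criterion must therefore take account of descendants as well as direct arguments.

## 3 Syntax and Semantics: Local Models

### 3.1 Sites, kinds and contexts

Our models have a finite set $G$ of named guaranteed objects, finitely many random functions, and finitely many number statements. The values of random functions are guaranteed objects, truth values or null. There are no infinite built-in types. Let $r\ge1$ bound all arities. We fix an order on the symbols, with the random functions before the number statements.

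A *site* is a number statement $s$ together with a well-typed tuple $\bar a$ of generating objects. The objects generated there form its *litter*, and the members of $\bar a$ are their *parents*. The basic variables are the function variables $f[\bar a]$ and the number variables $\#s[\bar a]$, which give the litter sizes. We sometimes treat tuples as sets.

The *birth record* of a site $(s,\bar a)$ consists of $s$, the equalities among $\bar a$ and $G$, and the values of all function variables with arguments in $\bar a\cup G$. There are finitely many possible birth records.

**Definition 1.** A model is *local* if it is given with a finite set $Q$ of *kinds* such that:

1. Each guaranteed object has a kind of its own. The kind of any other object is a given function of its site's birth record. An object's kind determines its type.
2. The distribution of a basic variable with arguments $\bar a$ is a given function of its *context*. This consists of its symbol, the kinds of and equalities among its arguments, and the values of the function variables on $\bar a\cup G$ with earlier symbols.
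3. Each of these distributions is computable, and its support is an explicitly given finite set or, for a number variable, possibly a cofinite subset of $\mathbb N$.

The examples above are local. In Figure 1, an individual's kind records which parents are carriers. In Example 2, the kind of a time step records the aircraft states at the previous step. Note that number variables never occur in contexts or birth records.

Guaranteed objects have *generation* 0. The generation of a site or variable is the largest generation of its arguments, or 0 if it has none. A litter belongs to the generation after that of its site. Sampling the variables by generation, and within a generation by symbol, defines the model's distribution $P$.

Let $\omega_n$ consist of the objects and variables of generation at most $n$ in the world $\omega$. It is finite, its distribution is computable, and it determines the objects of generation $n+1$ and their kinds. We often use Lévy's zero–one law: for any event $R$, $P(R\mid\omega_n)$ converges almost surely to the indicator of $R$.

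We regard a world as a relational structure. It has a predicate for each kind, a predicate $f(\bar x)=v$ for each function and value, and a predicate $\mathrm{Born}_s(y,\bar x)$ saying that $y$ is in the litter of $(s,\bar x)$. Sentences translate effectively between this language and the model's own. Substructures are always induced.

### 3.2 Generic worlds

Call a value *legal* for a variable if it has positive probability in that variable's context. A *configuration* on a finite set containing $G$ gives a kind to each element and a legal value to each basic variable on the set. Suppose a partial assignment gives only legal values, and assigns the whole context of every variable it assigns. Then it can be *completed* to a configuration by filling in the other variables in symbol order.

For a world $\omega$, let $I$ be the set of kinds with infinitely many objects. The *core* $C$ is the set of objects whose kinds are not in $I$. It is finite and contains $G$.

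**Definition 2.** Let $B\supseteq G$ be a finite set of objects of $\omega$. An *extension* of $B$ is a configuration on a finite set $Y\supseteq B$ that agrees with $\omega$ on $B$, with sites in $Y$ assigned to some of the *new* elements, those of $Y\setminus B$. We require:

1. Each assigned site has a new argument, and the resulting parent relation is acyclic.
2. The elements assigned to a site have the kind prescribed by its birth record, and their number is at most its number variable.
3. The new elements without a site, called *roots*, have kinds in $I$.

The Born relations of $Y$ consist of the assigned births and those that hold in $\omega$ within $B$. A *realization* is an isomorphism from $Y$ onto a substructure of $\omega$ that fixes $B$ and also preserves number variables. The world is *generic* if every extension has a realization.

**Lemma 3.** *Almost every world is generic.*

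*Proof.* It suffices to treat extensions with one root. Indeed, given several roots, choose one and keep only the new elements that neither are nor descend from another root. After realizing this smaller extension, the original one is an extension of its image with one root fewer.

There are countably many choices of $B$ and $Y$, so fix them, and let the root have kind $q$. If $q\in I$, then for infinitely many $n$ there is an object $o$ of kind $q$ in generation $n+1$. Take such an $n$ larger than every generation in $B$. Map the root to $o$, and map the $i$th element assigned to a site to the $i$th member of the litter of the image site.

The variables with a new argument are all sampled after $\omega_n$. When one of them is reached, provided the earlier ones took their values from $Y$, its arguments exist and its context is as in $Y$. So, given $\omega_n$, all of them take their values from $Y$ with a probability $c>0$ that does not depend on $n$.

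In that event the map is a realization. It is injective, and the image contains no unintended births: members of $B$ are too old to have new parents, and $o$ has a parent in generation $n$, which the image does not meet. Lévy's law finishes the proof. ∎

**Lemma 4.** *In a generic world:*

*(a) Any configuration consisting of $C$, with its actual values, and further elements with kinds in $I$ occurs in the world. The further elements can be chosen outside any given finite set.*

*(b) An object with a parent outside $C$ is itself outside $C$.*

*Proof.* For (a), add the finite set to $C$, treat the further elements as roots, and complete the configuration. For (b), use (a) to copy the object's site infinitely often. ∎

## 4 Evidence and Queries

### 4.1 The dichotomy

Fix a world. For kinds $p,q$, write $p\to q$ if $p\in I$ and some object of kind $q$ has a parent of kind $p$. Let $\to^*$ be the reflexive and transitive closure. A site is *unbounded* if the distribution of its number variable has infinite support.

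**Definition 5.** A kind $q$ is *crowded* if $p\to^*q$, where $p$ is the kind of an object born at an unbounded site with a parent outside $C$. It is *mixed* if $p\to^*q$, where $p$ is the kind of an object with two distinct parents of crowded kinds. Objects inherit these terms from their kinds.

A basic variable is *joint* if it has two distinct crowded arguments or a mixed argument. The world is *coupled* if the distribution of some joint variable, in its context, is not a point mass. The model is *coupled* if its world is coupled with positive probability.

In a generic world, crowded kinds belong to $I$ by Lemma 4(b). Hence children of crowded objects are crowded, mixed objects are crowded, and children of mixed objects are mixed.

**Theorem 6.** *Let $M$ be a local model.*

1. *If $M$ is not coupled, then $P(\varphi)$ can be computed to any given precision for every first-order sentence $\varphi$. One algorithm does this for all such $M$. The same holds for $P(\varphi\mid e)$ whenever $e$ is a sentence with $P(e)>0$.*
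2. *If $M$ is coupled, there are a sentence $e$ with $P(e)>0$ and a computable translation $\alpha\mapsto\alpha^*$ of sentences of arithmetic such that $P(\alpha^*\mid e)>0.9$ when $\alpha$ is true and $P(\alpha^*\mid e)<0.1$ when $\alpha$ is false. Approximating the probabilities of sentences of $M$ is Turing-equivalent to true arithmetic.*

**Corollary 7.** *First-order inference is computable in a local model if either (a) every number statement that uses a distribution with infinite support has generating types that are almost surely finite, or (b) all random functions and number statements have at most one argument.*

*Proof.* Under (a) there are no crowded kinds, and under (b) there are no joint variables. ∎

We can now check the examples. In Example 2 only blips are crowded, and the pairings of Example 3 include mixed objects. The claims about both follow from Definition 5.

Consider Figure 1 with a Poisson prior. With positive probability, the founders have a daughter and so many sons that her female line, counting only children fathered by these sons, is a supercritical branching process. So the world is infinite with positive probability. In an infinite generic world, Lemma 4(a) gives a couple outside the core with children, so some kind is crowded. It then gives a female and a male of that kind such that she likes him. Their number variable is joint and Poisson.

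### 4.2 Coupled models

We prove part 2 of Theorem 6. The plan is to use one litter as a finite set, and a second litter to list a family of its subsets. Fix a generic coupled world. For now, formulas may use the members of $C$ as parameters.

A *template* is a basic variable of this world with one or two distinguished non-core arguments, its *inputs*. Its other non-core arguments are its *helpers*. To *apply* a template to other elements of the same kinds is to copy onto them and $C$ all the values that the world gives on $C$ and the original arguments. The same copies of the helpers can serve any number of applications.

A *link* is a template with one input whose variable is a number variable with a positive value. When applying a link, we also create its whole litter. If $p\to^*q$, some chain of links, possibly empty, turns an input of kind $p$ into a nonempty set of *outputs* of kind $q$. With the helpers as parameters, the outputs of an object under a chain form a finite set defined by the Born relations.

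Let $V$ be a joint variable with more than one legal value, and let $v_0$ be its value in the world. There are two cases.

- $V$ has distinct crowded arguments $x_0,y_0$. Let $E(x,y,\bar w)$ say that $V$ has value $v_0$ when its inputs are $x,y$ and its helpers are $\bar w$.
- Some positive number variable $W$ has distinct crowded arguments $x_0,y_0$, and a chain leads from the kind of its litter to the kind of an argument of $V$. Let $E(x,y,\bar w)$ say that $V$ has value $v_0$ at some output of this chain, started from the litter of $W$ at $x,y$. Here $\bar w$ lists separate helpers for $W$, for each link, and for $V$.

In both cases $E$ is first-order. Call $x$ *suitable* if it has the kind of $x_0$ and the values on $C\cup\{x\}$ match those on $C\cup\{x_0\}$.

Since $x_0$ is crowded, some chain leads to its kind from the litter of an unbounded site with a non-core parent. Let $A(\bar u)$ be the set of suitable outputs obtained from that litter when $\bar u$ supplies the non-core parents of the site and the helpers of the chain. Using a site and chain for $y_0$, define $Z(\bar v)$ to be the set of all outputs. Both sets are first-order definable and are finite for all parameter values.

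*Claim 1. For every $n$ and every finite set $F$, some $A(\bar u)$ has at least $n$ members outside $F$.*

Build an extension of $C\cup F$ whose roots are copies of the non-core parents and helpers. Copy the values at the unbounded site, but give its number variable a legal value of at least $n$. Create the litter, apply the chain, make the outputs suitable, and complete. A realization proves the claim.

*Claim 2. Let $A$ be a finite set of suitable objects and $\mathcal F$ a nonempty family of subsets of $A$. There are $\bar v,\bar w$ such that*
$$\mathcal F=\bigl\{\{x\in A:E(x,y,\bar w)\}:y\in Z(\bar v)\bigr\}.$$

Build an extension of $C\cup A$. As before, create at least $|\mathcal F|$ outputs of the chain for $y_0$, and map these outputs onto $\mathcal F$. Add new roots $\bar w$. For each $x\in A$ and each output $y$, apply $V$ in the first case. In the second case apply $W$, then the chain, and then $V$ to every output. When $x$ is not in the set assigned to $y$, modify these applications of $V$: copy only its context, and give it a legal value other than $v_0$.

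These assignments are consistent. Applications for different pairs share only variables on $C$, the helpers, and at most one of $x,y$, and there they copy the same values. Each modified variable involves both $x$ and $y$, or an element created for that pair alone. Complete the extension and realize it. Whole litters were created, so $Z(\bar v)$ and $E$ are exactly as intended. This proves the claim.

Call a set of the form $\{x\in A(\bar u):E(x,y,\bar w)\}$ *coded*. Coded sets are finite. By the two claims, there are coded sets of every size avoiding any given finite set. By Claim 2, first-order formulas can quantify over all nonempty families of subsets of a union of coded sets. We disregard $\emptyset$ as a member, so that the empty family is available too.

For pairwise disjoint coded sets, we can express $|A_1|=|A_2|$ and $|A_1|+|A_2|=|A_3|$ by the existence of perfect matchings. We can express $|A_1|\,|A_2|=|A_3|$ by the existence of a family of triples forming a bijection from $A_1\times A_2$ to $A_3$. Two arbitrary coded sets have equal size if and only if both match a third coded set disjoint from them. Passing to disjoint representatives now gives an interpretation of $(\mathbb N,+,\times)$.

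The construction used only $I$ and the configuration on $C$. So it works with any enumeration of the core having that configuration, and such enumerations are first-order definable. Quantifying over them gives a translation without parameters for which $\alpha^*$ holds in the world if and only if $\alpha$ is true.

Only countably many translations arise in this way. Hence for one of them, the event $R$ that it is correct on all $\alpha$ has positive probability. List the sentences $\alpha^*$ for true $\alpha$ and $\neg\alpha^*$ for false $\alpha$, and let $e_n$ be the conjunction of the first $n$. These events decrease to $R$, so $P(R\mid e_n)>0.9$ for some $n$. Take $e=e_n$.

For the converse reduction, put $\varphi$ in prenex form and restrict its $i$th quantifier to generations at most $n_i$. The probability of the resulting sentence is uniformly computable. By bounded convergence, $P(\varphi)$ is its iterated limit $\lim_{n_1}\cdots\lim_{n_k}$, which can be approximated with an oracle for true arithmetic. ∎

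## 5 Inference

We prove part 1 of Theorem 6 in two stages. Sections 5.1 and 5.2 show how to evaluate a sentence when $I$ and $C$ are known. Section 5.3 shows how to find them with a known probability of error.

### 5.1 Neighborhoods and their trees

In this section and the next, fix a generic uncoupled world. Choose $\lambda\ge1$ at least as large as every member of a finite support of a number distribution, every number missing from a cofinite support, and every number variable on $C$. Then:

- An uncrowded object has uncrowded parents, and its litter has size at most $\lambda$.
- If one value above $\lambda$ is legal for a number variable, all values above $\lambda$ are.

A quantity is *bounded* if it has an upper bound computable from $M$, $|C|$, $\lambda$ and the integer parameters at hand. We write $\equiv_t$ for agreement on sentences of quantifier rank at most $t$, and we use its characterization by Ehrenfeucht–Fraïssé games.

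For a set $X$, let $U(X)$ be $X$ together with the parents of its members. Let $D(X)$ be $X$ together with the litters of all sites in $X$. The *neighborhood* of a tuple $\bar a$ is the finite structure
$$N_d(\bar a)=D^d\bigl(U^d(C\cup\bar a)\bigr),$$
with constants for $C$ and $\bar a$. Both $U$ and $D$ map $N_d(\bar a)$ into $N_{d+1}(\bar a)$. Write $\bar a\sim_{d,t}\bar b$ if $N_d(\bar a)\equiv_tN_d(\bar b)$.

Let $Y=D^d(X)$, where $X\supseteq C$ is finite. The *depth* of $y\in Y$ is the least $i$ with $y\in D^i(X)$. The depth of a site is the largest depth of its arguments, or 0 if it has none. By induction on $i$, the set $Y$ and its depth function are characterized by the following property.

> (∗) Depths are at most $d$, and members of $X$ have depth 0. Every other member has its parents in $Y$ and has depth one more than its site. The set $Y$ contains the whole litter of each of its sites of depth less than $d$.

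A *frame* for $Y$ is a set $K\subseteq Y$ that contains $X$ and all uncrowded members of $Y$, and is such that whenever a member of $K$ has all its parents in $Y$, they are in $K$.

There is a frame whose size is bounded in terms of $|X|$ and $d$. The number of uncrowded members is bounded by the choice of $\lambda$. Closing under the last condition follows chains of parents inside $Y$. Along such a chain no object repeats, and the depth falls at every step that starts outside $X$. So its length is at most $(|X|+1)(d+1)$.

Every member of $Y\setminus K$ is crowded and has its parents in $Y$. Call it *simple* if it has at most one parent outside $K$, and that parent, if present, is simple. Otherwise call it *compound*. By induction on depth, compound objects are mixed.

The simple objects form the *tree* $T$ of $(Y,K)$, of height at most $d$. Each hangs from its parent outside $K$, or from a dummy root if it has none. The label of a node $x$ records:

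- its kind and depth;
- its site, written with names for the members of $K$ and a placeholder for its tree parent;
- the values of the function variables on $K\cup\{x\}$.

The number of possible labels is bounded.

The structure on $K$, its depths, and $T$ together determine $Y$. To see this, call a variable *forced* if it has two distinct arguments outside $K$ or a compound argument. Such a variable is joint, so it has only one legal value. Starting from $K$ and $T$, repeatedly fill in the forced variables in symbol order, and add the litters of forced sites of depth less than $d$ as compound elements. The frame condition ensures that no member of $K$ belongs to such a litter, so this recovers $Y$. We call the result the *closure* of $(K,T)$.

We compare trees by counting up to a threshold $u\ge1$. By recursion on height, two labelled trees are *$u$-similar* if their roots have the same label and, for each $u$-similarity class, the numbers of child subtrees in that class are equal or both at least $u$. For a given height and finite label set there are finitely many classes, and we can compute a first-order definition of each. If $T'$ is $u$-similar to $T$, the subtree at each node of $T'$ is $u$-similar to the subtree at some node of $T$. In particular, each parent–child pair of labels in $T'$ occurs in $T$.

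**Lemma 8.** *Let $T$ be the tree of $(Y,K)$, and let $T'$ be $u$-similar to $T$, where $u\ge\max(1,tr^d)$. Then the closure $Y'$ of $(K,T')$ is well defined, its function values are legal, and $Y'\equiv_tY$ with constants for $K$.*

*Proof.* The values on each $K\cup\{x\}$ are legal because the label of $x$ occurs in $T$. Consider the forced variables in the order of construction. By induction, the non-core arguments of each have kinds in $I$, and they include two crowded elements or a mixed one. Complete the values already given on these arguments and $C$ to a configuration. By Lemma 4(a) it occurs in the world, where the corresponding variable is joint. So there is just one legal value, and any elements generated have a mixed kind.

Duplicator wins the $u$-round game on $T$ and $T'$. She matches the paths from the root to the chosen nodes, always pairing nodes with similar subtrees. This is possible because each round uses at most one further child of any node.

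Number the members of each forced litter. Every element of a closure is then denoted by a unique term built from members of $K$ and tree nodes by operations of the form "the $i$th member of the litter of this forced site." The term has at most $r^d$ leaves. When Spoiler chooses an element, Duplicator plays its leaves in the tree game and answers with the same term over her replies. Matched nodes have equal labels. By induction along the construction, corresponding terms exist together and have the same kinds, depths and forced values. Equalities and births are preserved as well. ∎

The next lemma transfers an enlargement of one tree to a similar tree. Let $\pi$ be a partial map between two finite label sets, and call a node *old* if $\pi$ is defined on its label. For a tree $T$ in which the root and the parents of old nodes are old, let $\pi T$ be the tree of old nodes, relabelled by $\pi$.

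**Lemma 9.** *From the label sets, a height bound and $u$, one can compute $u'$ and $c$ with the following property. If $\pi T$ is $u'$-similar to $S$, there is a tree $T'$ that is $u$-similar to $T$ and satisfies $\pi T'=S$ and $|T'|\le c|S|$.*

*Proof.* We use induction on height, the case of a single node being trivial. Let $u_0$ work for the child subtrees, let $k$ be the number of their possible $u$-similarity classes, and put $u'=\max(u_0,ku)$.

Group the old child subtrees of $T$ by the $u_0$-class of their images under $\pi$. Group the child subtrees of $S$ by their own $u_0$-classes. Corresponding groups have equal sizes, or both have size at least $ku$.

Assign to each subtree in a group of $S$ a partner in the corresponding group of $T$. If the sizes are equal, use a bijection. Otherwise, let $n_1,\dots,n_k$ count the members of the group of $T$ in each $u$-class. Some $n_j$ is at least $u$. Make $\min(n_i,u)$ assignments to class $i$ for each $i$, and make all remaining assignments to class $j$.

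By induction, enlarge each child subtree of $S$ to be $u$-similar to its partner. Finally, give the root its label from $T$ and attach the child subtrees of $T$ that are not old, keeping at most $u$ from each class at every level. This adds a computably bounded number of nodes. ∎

### 5.2 Finding witnesses

**Lemma 10.** *From $\ell,d,t$ one can compute $d',t'$ and a computable function $\beta$ with the following property. Suppose that $\bar a\sim_{d',t'}\bar b$ are $\ell$-tuples and $a$ is any object. Then there are a set $B'$ with $C\subseteq B'\subseteq N_{d'}(\bar b)$ and an extension $Y'$ of $B'$ such that:*

1. *$|Y'|$ and the number variables of $Y'$ with a new argument are at most $\beta(|B'|)$;*
2. *the image of every realization of $Y'$ contains an object $b$ with $\bar aa\sim_{d,t}\bar bb$.*

*Proof.* **Separating near from far.** Let $X=U^d(C\cup\bar aa)$, let $m$ be a computable bound on its size, and put $d'=(m+1)(d+1)$. The sets $X\cap N_j(\bar a)$ increase with $j$, so for some $j\le m(d+1)$,
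$$X_0:=X\cap N_j(\bar a)=X\cap N_{j+d+1}(\bar a).$$
Put $Y=D^d(X)=N_d(\bar aa)$ and $B=D^d(X_0)\subseteq N_{j+d}(\bar a)$. We need three facts.

(i) *Members of $B$ have the same depth in $B$ as in $Y$.* This follows by induction from $B\cap X=X_0$.

(ii) *Each $y\in Y\setminus B$ has a parent outside $B$.* Suppose not. If $y\in X$, then $y\in N_{j+d+1}(\bar a)$, so $y\in X_0$. If $y\notin X$, its site has depth less than $d$, so $y\in B$ by (i).

(iii) *If a member of $B$ has all its parents in $Y$, they are in $B$.* Only members of $X_0$ are in question. A parent $p$ of such a member lies in $N_{j+1}(\bar a)$. If $p\in Y$, it is generated in at most $d$ steps from members of $X$ that lie in $U^d(\{p\})\subseteq N_{j+d+1}(\bar a)$. These belong to $X_0$, so $p\in B$.

Choose a frame $K$ for $Y$ of bounded size. Then $K_0=K\cap B$ is a frame for $B$. Let $T$ be the tree of $(Y,K)$, with an extra bit in each label to mark the dummy root and the members of $B$ as old. On old labels, let $\pi$ forget this bit and the values involving $K\setminus K_0$. Then $\pi T$ is the tree of $(B,K_0)$. Put $u=\max(\lambda+1,tr^d)$ and take $u'$ from Lemma 9.

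**Transferring the near part.** Let Spoiler play the members of $K_0$ in the game on $N_{d'}(\bar a)$ and $N_{d'}(\bar b)$. Let $K_0'\supseteq X_0'$ be Duplicator's replies. For a sufficiently large, bounded $t'$:

- $X_0'\subseteq N_j(\bar b)$, so $B':=D^d(X_0')$ lies in $N_{d'}(\bar b)$;
- the map $K_0\to K_0'$ is an isomorphism that fixes $C$, sends $\bar a$ to $\bar b$, and preserves depths;
- $K_0'$ is a frame for $B'$, and the tree $S$ of $(B',K_0')$ is $u'$-similar to $\pi T$.

Indeed, a set obtained by iterating $U$ and $D$ is defined by an existential formula whose witnesses lie in the set itself. That formula is correct in every substructure containing the set. Crowdedness depends only on kinds. Thus each listed property is expressed by a formula of bounded rank.

**Building the far part.** Take $T'$ from Lemma 9. Identify $K_0$ with $K_0'$, regard $K\setminus K_0$ as a set of new elements, and let $Y'$ be the closure of $(K,T')$. It contains the closure of $(K_0',S)$, which is $B'$. By (iii), it gives no additional births to members of $B'$.

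We check that $Y'$ is an extension of $B'$. Its roots are members of $K\setminus K_0$, and their kinds are in $I$ because $C\subseteq X_0$. Every other new element has a new parent. For members of $K$ and for tree nodes this follows from (ii), because the parent–child label pairs of $T'$ occur in $T$. A compound element with all its parents in $B'$ would itself be in $B'$.

Kinds agree with birth records, by comparison with $Y$ for members of $K$ and tree nodes, and by construction for compound elements. The parent relation is acyclic, since the births of members of $K$ lie within $K$ and depth increases at every other birth.

It remains to set the number variables that have a new argument and are not forced. Such a site lies in $K$, or in $K\cup\{x\}$ for a tree node $x$. It corresponds to a site of $Y$ with the same context, obtained by replacing $x$ with a node whose subtree is $u$-similar.

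If its depth is less than $d$, set its variable to the number of its children in $Y'$. This equals the value at the corresponding site, or both exceed $\lambda$, so it is legal. If its depth is $d$, use the least legal value that is at least the number of its children in $Y'$. Comparison with $Y$ shows that one exists. Part 1 follows from the bound on $|T'|$, since forced litters have size at most $\lambda$.

Now take a realization. Let $X'$ be the image of $X$ and $b$ the image of $a$. Births within $X$ are preserved, so $X'=U^d(C\cup\bar bb)$. The image of $Y'$ contains the whole litter of every site of depth less than $d$. For sites in $B'$ this holds because $B'=D^d(X_0')$, and for the others because number variables are preserved. By (∗), the image is $D^d(X')=N_d(\bar bb)$. Lemma 8 gives part 2. ∎

**Proposition 11.** *There is an algorithm that, given $M$, $I$, $C$ and access to a generic uncoupled world, decides whether a given first-order formula holds at a given tuple. It reads only finitely many variables.*

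*Proof.* We first show by induction on $k$ that, for each $\ell$, one can compute $d,t$ such that $\sim_{d,t}$-equivalent $\ell$-tuples satisfy the same formulas of rank at most $k$. For $k=0$, take $d=t=0$. If $d,t$ work for rank $k$ and length $\ell+1$, then the $d',t'$ of Lemma 10 work for rank $k+1$ and length $\ell$, because genericity supplies the realizations.

To evaluate $\exists x\,\psi(\bar a,x)$, take $d,t$ for $\psi$ and apply Lemma 10 with $\bar b=\bar a$. List all sets $B'$ between $C$ and $N_{d'}(\bar a)$, and all their extensions within the bound $\beta(|B'|)$, up to renaming new elements. The list is finite and computable. For each extension, search $\omega_0,\omega_1,\dots$ for a realization. Every search ends, by genericity.

If the formula has a witness $a$, one of these finitely many images contains an object $b$ with $\bar aa\sim_{d,t}\bar ab$, and $b$ is also a witness. So it suffices to evaluate $\psi$ recursively on the objects found. Atoms and connectives are immediate. ∎

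### 5.3 Finding the infinite kinds

In general, no finite stage proves that a kind is infinite. However, we can make guesses that are eventually right and compute how likely they are to be wrong. This section applies to every local model.

**Lemma 12.** *From $\omega_n$ one can compute a set $I_n\supseteq I$ such that all objects with kinds outside $I_n$ lie in $\omega_n$. In a generic world, $I_n=I$ for all large $n$.*

*Proof.* Let $J$ be a set of kinds of non-guaranteed objects, and let $C_J$ be the set of objects of $\omega_n$ with kinds outside $J$. Call $J$ *sealed* if:

1. every object of generation $n+1$ has its kind in $J$;
2. in every configuration consisting of $C_J$, with its actual values, and at most $r$ further elements with kinds in $J$, each site that involves a further element and has a positive number variable prescribes a kind in $J$.

This is decidable from $\omega_n$ and the supports. If $J$ is sealed, every object with a kind outside $J$ lies in $\omega_n$. Otherwise, a counterexample of least generation would have generation at least $n+2$ by condition 1, and its parents would violate condition 2.

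The set of all non-guaranteed kinds is sealed. Let $I_n$ be the intersection of the sealed sets. In a generic world, Lemma 4 shows that $I$ is sealed as soon as $\omega_n$ contains $C$. ∎

**Lemma 13.** *For each kind $q$, the number $P(q\in I)$ is computable, uniformly in the local model.*

*Proof.* The numbers $P(q\in I_n)$ are upper bounds converging to it. We construct lower bounds.

**A branching process.** Call $y$ an *$n$-child* of $x$ if $x$ is its only parent outside $\omega_n$. The $n$-children of $x$ and their kinds are determined by the variables that involve $x$ and otherwise only objects of $\omega_n$. The law of these variables depends only on $\omega_n$ and the kind of $x$, and different objects $x$ use disjoint random choices. So, given $\omega_n$, generation $n+1$ and its $n$-descendants form a multitype Galton–Watson process.

Let $m_n(p,q)$ be its mean matrix, which is nondecreasing in $n$. Let $L_n(q)$ be the event that the process has infinitely many individuals of kind $q$. Then $L_n(q)\subseteq L_{n+1}(q)\subseteq\{q\in I\}$. We claim that, almost surely, $q\in I$ implies $L_n(q)$ for some $n$.

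Suppose $p\to q$. Once a site witnessing this lies in $\omega_n$, any later object of kind $p$ has a positive probability of playing the role of the parent of kind $p$, with the same values. So $m_n(p,q)>0$ for large $n$, and then $L_n(p)$ almost surely implies $L_n(q)$, by Lévy's law. It therefore suffices to prove the claim for one kind in each strongly connected component $\Sigma$ of $(I,\to)$ that has no incoming edge. Objects with kinds in $\Sigma$ have all their non-core parents of kinds in $\Sigma$.

Suppose first that each such object has at most one non-core parent. Once $\omega_n$ contains $C$, all such objects of generation above $n$ belong to the process, and the claim follows.

Otherwise, some object of kind $q\in\Sigma$ has two distinct non-core parents, one of kind $p\in\Sigma$. Lemma 4(a) gives infinitely many copies of its site with disjoint sets of non-core parents. A later object of kind $p$ can play the role of that parent in each copy, with the same positive probability. The resulting sites are distinct, because their second parents differ. Hence $m_n(p,q)\to\infty$.

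Since $q\to^*p$, there are $n_0$ and $h$ such that the $(p,p)$ entry of $m_{n_0}^h$ exceeds 1. An object of kind $p$ then has a probability $c>0$ of having infinitely many $n_0$-descendants of kind $p$. For infinitely many $n\ge n_0$, generation $n+1$ contains such an object, and its $n_0$-descendants are also $n$-descendants. For these $n$ we have $P(\bigcup_kL_k(p)\mid\omega_n)\ge c$. Lévy's law proves the claim.

**Bounding survival from below.** By the claim, it suffices to approximate $P(L_n(q)\mid\omega_n)$ from below. Delete the kinds from which the process cannot reach $q$; the supports determine which these are. By Lévy's law, $L_n(q)$ agrees almost surely with survival of the remaining process.

Let $g$ be the vector of its offspring generating functions, which is computable. Its vector of extinction probabilities is $\eta=\lim_hg^h(0)$. Call a rational vector $z$ with entries in $[0,1]$ *certified* if, for some $h\ge1$, each kind $p$ satisfies one of the following:

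- $z_p=1$;
- $g^h(z)_p<z_p$;
- $z_p=0$, and an individual of kind $p$ surely has a child of some kind $p'$ with $z_{p'}=0$.

The last condition is decidable from the supports, so the certified vectors can be enumerated. Each satisfies $g^h(z)\le z$, and hence $\eta\le z$.

Conversely, take any rational $z$ with $z_p=\eta_p$ when $\eta_p\in\{0,1\}$ and $\eta_p<z_p<1$ otherwise. For some $\theta>0$ we have $z_p\le\eta_p^\theta$ for all $p$. Now $g^h(z)_p$ is the expected product of the $z$-values of the individuals present after $h$ steps, starting from one of kind $p$. On extinction this product tends to 1. On survival, the corresponding product of $\eta$-values is the conditional probability of extinction and tends to 0, so the product of $z$-values does too.

Thus $g^h(z)\to\eta$. Kinds with $\eta_p=0$ satisfy the third condition, since $\eta=g(\eta)$. So $z$ is certified. It follows that the numbers $1-\prod_xz_{\mathrm{kind}(x)}$, with $z$ certified and $x$ ranging over the undeleted objects of generation $n+1$, have supremum $P(L_n(q)\mid\omega_n)$. ∎

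### 5.4 The algorithm

*Proof of Theorem 6, part 1.* Given $\delta>0$, use Lemmas 12 and 13 to find $n$ with
$$\sum_{q\in Q}\bigl(P(q\in I_n)-P(q\in I)\bigr)<\delta .$$
Then $P(I_n\ne I)<\delta$. Consider running the algorithm of Proposition 11 on $\varphi$, taking $I_n$ for $I$ and the objects of $\omega_n$ with other kinds for $C$. With probability greater than $1-\delta$, it halts with the correct answer.

By simulating it on the possible finite stages of the world, compute increasing lower bounds $p_1$ and $p_0$ that converge to its probabilities of answering true and false. Stop when $p_0+p_1>1-\delta$. Then
$$p_1-\delta\le P(\varphi)\le1-p_0+\delta<p_1+2\delta .$$
Conditional probabilities are quotients of such numbers. ∎

### 5.5 Beyond local models

The algorithm is uniform in the model. It therefore also applies when an almost surely terminating randomized program first chooses an uncoupled local model. In Example 2, for instance, the number of aircraft can itself be Poisson.

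We can also allow dependency statements that quantify over infinitely many objects.

**Corollary 14.** *Let $M$ be a local model satisfying Corollary 7(a). Add finitely many finite-valued random functions in succession. Each has finitely many clauses, whose conditions are arbitrary first-order formulas in the earlier symbols and whose distributions are fixed and satisfy Definition 1(3). Its values are drawn independently given the earlier symbols. Then first-order inference in the resulting model is computable.*

*Proof.* For each clause, add to $M$ an independent random function with that clause's distribution. The model remains local and still satisfies Corollary 7(a). The desired functions are first-order definable in it. ∎

Finally, most of the proof needs locality only for the supports. A *perturbation* of a local model samples the variables by generation, in any computable order in which each variable follows those in its context. In place of a variable's local distribution $\mu$, it may use any distribution $\mu'$ computable from the entire history, provided that $\mu'$ has the same support and $\mu'\ge\varepsilon\mu$ for a fixed $\varepsilon>0$.

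**Corollary 15.** *Theorem 6 holds for perturbations of local models, provided that in part 1 the algorithm is also given approximations, to any requested precision, of the finitely many numbers $P(q\in I)$.*

*Proof.* In Lemma 3, the constant $c$ is multiplied by a fixed power of $\varepsilon$. Apart from Lemma 13, the remaining arguments use only genericity, the supports, and the computability of the distribution of $\omega_n$. ∎

For example, consider a cellular automaton on two chains of objects, in which $\mathsf{Cell}(x,t)$ depends on $\mathsf{Cell}(x,\mathsf{Pred}(t))$ and $\mathsf{Cell}(\mathsf{Pred}(x),\mathsf{Pred}(t))$. Deterministic rules of this form simulate Turing machines, so some restriction such as locality is necessary. Suppose instead that every cell value always has positive probability. Then the model is a perturbation of one with independent cells, $I$ is known in advance, and all first-order probabilities are computable.

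## 6 Related Work

Extension properties such as genericity go back to Gaifman [1964] and underlie the zero–one law of Fagin [1976]. Among probabilistic languages, the closest predecessor of our positive result is due to Jaeger [1998], who uses a form of quantifier elimination to decide queries for relational Bayesian networks on a countably infinite domain. That domain is given in advance, whereas ours is generated recursively and its origin functions are visible to queries. Koponen and Tousinejad [2024] prove convergence laws for random expansions of given finite trees, also by reduction to local formulas. Grohe and Lindner [2019] approximate query probabilities in infinite probabilistic databases whose individual instances are finite.

More is known when each object has a single parent and only attributes are random. Podder and Spencer [2015] show that first-order properties of an infinite Poisson Galton–Watson tree are almost surely determined near the root, and they describe the resulting probabilities. The computability of those probabilities is a case of Corollary 7(b). Niwiński et al. [2023] compute exact algebraic probabilities for monadic second-order properties of random labelled trees of bounded degree. Their logic is stronger than ours, but their structures have neither multiple parents nor random relations between arbitrary nodes.

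For deterministic models, Theorem 6 includes the decidability of term algebras of finite signature [Mal'cev, 1971]. The equality tests allowed in birth records resemble those in the tree automata of Bogaert and Tison [1992], and generic worlds are related to the generic predicates of Chatzidakis and Pillay [1998].

Several of our techniques come from earlier work. Deciding a theory by games and bounded witnesses is the method of Ferrante and Rackoff [1979]. Threshold counting on trees of bounded height is standard; see Elberfeld et al. [2012]. Etessami and Yannakakis [2009] compute extinction probabilities of multitype branching processes, and the additional step in Lemma 13 is the reduction from reproduction by tuples. Coding arithmetic in small definable sets of a random structure follows Compton et al. [1987] and Shelah and Spencer [1988].

## 7 Conclusions and Future Work

In local BLOG models, infinite worlds, multiple parents and unrestricted quantifiers are all compatible with computable inference. The only obstruction is a random choice that concerns two crowded objects, directly or through their descendants. When it is present, inference is as hard as true arithmetic.

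The algorithm establishes computability and is not practical. No algorithm for the whole class can run in elementary time, since a model with one child for each ordered pair defines a pairing function [Ferrante and Rackoff, 1979]. It would be useful to find efficient fragments.

Coupling was easy to check in our examples, and Corollary 7 gives simple conditions that exclude it. We have not shown that it is decidable for every local model. Our results also do not cover real-valued attributes, an order on time steps, or random functions whose values are generated objects. Each of these can define new families of large finite sets, so the boundary will have to be located again for models that use them.
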